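\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\expect}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\prob}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\pth}[1]{\left( #1 \right)}
\newcommand{\qth}[1]{\left[ #1 \right]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of Collaborative Learnability, Using One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bandit dynamics of Su, Zubeldia and Lynch, in which each of $N$ individuals remembers at most one of $K$ arms and tries out the arms of random peers. Their main theorem states that the whole group settles on the best arm, except with probability exponentially small in $N$.
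\begin{itemize}
\item We prove this theorem by a single drift computation. Each individual receives one of three weights, and the product of the weights is a supermartingale. No warm-up period, concentration inequality, embedded random walk or coupling is needed.
\item The resulting bound on the failure probability, $\pth{1-\frac{\mu}{K}\pth{1-\frac{p_2}{p_1}}}^N$, improves on the original one for all values of the parameters. Here $\mu$ is the exploration probability and $p_1>p_2$ are the two largest mean rewards.
\end{itemize}
Their second theorem, on finite time horizons, omits a necessary constant factor. We also give a short proof of its corrected form.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A group can choose well even when its members remember very little. Two familiar settings are the following:
\begin{itemize}
\item Markets: A customer keeps one favorite brand in mind, tries the brand of an acquaintance, and switches if it proves satisfying.
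\item Insect colonies and robot swarms: A scout is committed to one site, is led to another by a peer, and may change its commitment after the visit.
\end{itemize}
Su, Zubeldia and Lynch \cite{SZL18} model such behavior as a multi-armed bandit problem with finite memory, using an asynchronous relative of the dynamics of Celis, Krafft and Vishnoi \cite{CKV}. A lone player with finite memory cannot be sure to end up on the best arm \cite{CH}. The main theorem of \cite{SZL18}, Theorem 3.1 there, establishes {\em learnability} for groups: all $N$ players end up on the best arm, with probability exponentially close to one.

The proof in \cite{SZL18} has two phases. A Chernoff bound shows that many individuals prefer the best arm after a warm-up period. From then on their number, read along the jump process of a coordinate of the jump process, is coupled with a biased random walk, to which the gambler's ruin formula applies. The sequel on graphs \cite{SZL19} follows the same plan, and we know of no other proof. The later papers \cite{LYW,LA} study different, synchronous dynamics.

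\paragraph{Contributions}
The warm-up is there because nobody prefers the best arm at time zero, so the gambler has no initial wealth. Our observation is that an individual with no preference can already be counted as a little wealth. The first arm it adopts is the best one with probability at least $\mu/K$, whatever the others do.
\begin{itemize}
\item We build this observation into the classical gambler's ruin martingale. The resulting potential is exponentially small at time zero and equals one upon failure. This proves learnability in one phase, with a stronger bound (Theorem \ref{thm:learn}). The entire proof is in Section \ref{sec:learn}, and it uses only basic facts about finite Markov chains.
\item For completeness, we also treat the transient estimate \cite[Theorem 3.4]{SZL18}. It is false as printed (Remark \ref{rmk:counter}). We restore the missing factor and prove the corrected estimate with better constants (Theorem \ref{thm:transient}). The proof of learnability does not depend on this part.
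\end{itemize}
Section \ref{sec:conclusion} explains which ingredients come from earlier work.

\section{Model and Algorithm}
\label{sec:model}
\paragraph{Model}
The setting is that of \cite{SZL18}. There are $K\ge2$ arms. Each pull of arm $k$ gives an independent Bernoulli reward with mean $p_k$, where
\[
1\ge p_1>p_2\ge\cdots\ge p_K\ge0 \qquad\text{and}\qquad p_2>0 .
\]
Each of $N$ individuals stores a value $M\in\{0,1,\dots,K\}$. It {\em prefers} arm $k$ if $M=k\ge1$, and is {\em undecided} if $M=0$. Everyone is undecided at time zero.

\paragraph{Learning dynamics: Algorithm}
Fix $\mu\in(0,1]$. The individuals act at the ticks of independent Poisson clocks of rate $\lambda>0$. An action has two steps:
\begin{enumerate}
\item {\bf Sampling}: An undecided individual picks a uniformly random arm with probability $\mu$, and otherwise consults a peer. A decided individual always consults a peer. The peer is uniform among all $N$ individuals, and the arm picked is the one the peer prefers. If the peer is undecided, nothing happens.
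\item {\bf Adopting}: The individual pulls the arm it picked. It stores this arm in $M$ if the reward is $1$, and leaves $M$ unchanged otherwise.
\end{enumerate}

\paragraph{System state}
Let $X_k(t)$ count the individuals with $M=k$ at time $t$. Then $X=[X_0,\dots,X_K]$ is a finite Markov chain started at $[N,0,\dots,0]$. In state $s$, an undecided individual who acts picks arm $k$ with probability
\begin{equation}
\label{eq:pi}
\pi_k\triangleq\frac{\mu}{K}+(1-\mu)\frac{s_k}{N},
\qquad\text{so that}\qquad
\pi_1\ge\frac{\mu}{K}\quad\text{and}\quad\sum_{k=1}^K\pi_k\le1 .
\end{equation}
Each transition changes one memory value. For distinct arms $j,k\ge 1$,
\begin{equation}
\label{eq:rates}
0\to k\ \text{ occurs at rate }\ \lambda s_0\pi_kp_k,
\qquad\qquad
j\to k\ \text{ occurs at rate }\ \lambda\frac{s_js_k}{N}p_k .
\end{equation}
We write $Q$ for the generator. Thus $Qf(s)$ is the sum, over the transitions out of $s$, of the rate times the change in $f$, and $\frac{d}{dt}\expect{f(X(t))}=\expect{Qf(X(t))}$.

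\section{Main Results}
\label{sec:main}

\subsection{Learnability}
\label{sec:learn}
In the absorbing state $x^*\triangleq[0,N,0,\dots,0]$, only the best arm is ever pulled. Let $E^N$ be the event that $\lim_{t\to\infty}X(t)=x^*$.

\begin{theorem}
\label{thm:learn}
For every $N\ge1$,
\begin{equation}
\label{eq:new}
\prob{E^N}\ge1-\pth{1-\frac{\mu}{K}\pth{1-\frac{p_2}{p_1}}}^N .
\end{equation}
In particular, for every $\delta\in(0,1]$,
\begin{equation}
\label{eq:old}
\prob{E^N}\ge1-\pth{\frac{p_1}{p_2}}^{-(1-\delta)\frac{\mu p_1}{Ke}N}-e^{-\frac{\mu p_1}{Ke}\frac{\delta^2}{2}N}.
\end{equation}
\end{theorem}
Inequality \eqref{eq:old} is exactly \cite[Theorem 3.1]{SZL18}.

\begin{proof}[{\bf Proof of Theorem \ref{thm:learn}}]
Put $r\triangleq p_2/p_1$ and $\alpha\triangleq1-\frac{\mu}{K}(1-r)$, both in $(0,1)$. Give an individual weight $r$ if it prefers arm $1$, weight $1$ if it prefers another arm, and weight $\alpha$ if it is undecided. The product of the weights is
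\[
\Phi(s)\triangleq\alpha^{s_0}r^{s_1}.
\]

{\em The mean of $\Phi$ does not increase.} A transition multiplies $\Phi$ by the ratio of the new weight to the old one. Pairing $k\to1$ with $1\to k$ in \eqref{eq:rates}, we get
\begin{equation}
\label{eq:drift}
\frac{Q\Phi(s)}{\Phi(s)}
=\frac{\lambda s_0}{\alpha}\qth{(1-\alpha)\sum_{k=1}^K\pi_kp_k-(1-r)\pi_1p_1}
+\sum_{k=2}^K\frac{\lambda s_1s_k}{N}\qth{p_1(r-1)+p_k\pth{\frac1r-1}}.
\end{equation}
By \eqref{eq:pi}, the first bracket is at most $(1-\alpha)p_1-(1-r)\frac{\mu}{K}p_1=0$. The second bracket equals $(p_k-p_2)(\frac1r-1)\le0$. Hence $\expect{\Phi(X(t))}\le\Phi(X(0))=\alpha^N$ for all $t$.

{\em Failure forces $\Phi=1$.} Let $L\triangleq\{s:s_0=s_1=0\}$. In every state outside $L\cup\{x^*\}$, the count $s_1$ increases at a positive rate, so $x^*$ is reachable from every such state. Being finite, the chain therefore enters $L$ or $\{x^*\}$ almost surely, and it can leave neither. Since $\Phi=1$ on $L$,
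\[
1-\prob{E^N}=\lim_{t\to\infty}\prob{X(t)\in L}\le\sup_{t\ge0}\expect{\Phi(X(t))}\le\alpha^N .
\]
This is \eqref{eq:new}.

{\em From \eqref{eq:new} to \eqref{eq:old}.} Let $m\triangleq\frac{\mu p_1}{Ke}N$. As $m\le\frac{\mu}{K}N$, we have $\alpha^N\le e^{-(1-r)m}$. If $1-r\ge\delta$, this is at most $e^{-\delta^2m/2}$. Otherwise $1-\delta<r$, so $(1-\delta)\ln\frac1r\le r(\frac1r-1)=1-r$, and thus $e^{-(1-r)m}\le r^{(1-\delta)m}$. In both cases $\alpha^N$ is at most one of the two terms subtracted in \eqref{eq:old}.
\end{proof}

The gain is visible at moderate group sizes. The simulation in \cite{SZL18} has $N=200$, $K=2$, $\mu=0.2$, $p_1=0.8$ and $p_2=0.4$. There \eqref{eq:old}, with the best $\delta$, bounds the failure probability by about $0.53$, while \eqref{eq:new} gives $0.95^{200}<4\cdot10^{-5}$.

\begin{remark}[Sharpness]
Let $\mu=1$ and $p_2=\cdots=p_K$, and replace $\alpha$ by $\beta\triangleq\frac{Kr}{1+(K-1)r}>r$. Both brackets in \eqref{eq:drift} then vanish, so the mean of $\Phi$ is constant. Letting $t\to\infty$ gives
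\[
1-\prob{E^N}=\frac{\beta^N-r^N}{1-r^N}.
\]
Since $\ln\beta/\ln\alpha\to1$ as $r\to1$, the exponent $N$ in \eqref{eq:new} cannot be replaced by $CN$ for any absolute constant $C>1$.
\end{remark}

\begin{remark}[Graphs and other initial states]
Suppose that the peer is a uniformly random neighbor in a connected regular graph, as in \cite{SZL19}. The same proof applies to the chain of all $N$ memory values. The sampling probabilities of each undecided individual satisfy the two inequalities in \eqref{eq:pi}, so it contributes a term like the first bracket of \eqref{eq:drift}. An edge joining preferences $1$ and $k\ge2$ is consulted at the same rate from both ends, so it contributes a positive multiple of the second bracket. Connectivity gives the reachability of $x^*$. Thus, from any initial configuration, the failure probability is at most $\alpha^{X_0(0)}r^{X_1(0)}$.
\end{remark}

\subsection{Transient System Behaviors}
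\label{sec:transient}
We now ask how quickly the best arm spreads in the model of Section \ref{sec:model}. Let $Y(t)\triangleq X(t)/N$. For $c\in(0,1)$, set
\[
\gamma\triangleq\frac{\lambda\mu}{K}\sum_{k=1}^Kp_k,\quad
\bar t_c\triangleq\frac{\ln(1/c)}{\gamma},\quad
R\triangleq\lambda\min\left\{p_1-p_2,\ \pth{1-\mu+\frac{\mu}{K}}p_1\right\},\quad
A_c\triangleq\frac{K-1+c}{1-c}.
\]

\begin{theorem}
\label{thm:transient}
Let $T\ge\bar t_c$ and $0<\eta\le\lambda T$. With probability at least $1-4e^{-N\eta^2/(4\lambda T)}$, for all $t\in[\bar t_c,T]$ and all $k\ne1$,
\[
Y_k(t)\le1-Y_1(t)\le A_c\,e^{-R(t-\bar t_c)}+\tfrac32\eta e^{\lambda T}.
\]
\end{theorem}
The proof is in Appendix \ref{app:transient}. To compare with \cite[Theorem 3.4]{SZL18}, take
\[
\eta=\frac{\epsilon'}{\sqrt{K+1}\,e^{\lambda(5+\sqrt K)T}} .
\]
The range of $\epsilon'$ allowed there becomes $0<\eta<\lambda T$. Our additive error is at most $\epsilon'$, and our exceptional probability is smaller than their $2(K+1)e^{-N(3-e)\eta^2/(9\lambda T)}$. However, their statement has $e^{-Rt}$ in place of $A_ce^{-R(t-\bar t_c)}$. The latter is what their own analysis of the limiting differential equation yields; see \cite[Appendix C.3]{SZL18} and \cite[Theorem 4.8]{SZL19}.

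\begin{remark}[The factor cannot be dropped]
\label{rmk:counter}
Take $K=2$, $\lambda=1$, $\mu=0.2$, $p_1=0.8$, $p_2=0.4$ and $c=e^{-0.12}$, so that $R=0.4$ and $\bar t_c=1$. With $T=1$ and $\epsilon'=0.05$, the printed statement would give $Y_1(1)\ge0.95-e^{-0.4}>\frac14$ with probability tending to one as $N\to\infty$. But \eqref{eq:rates} gives $\frac{d}{dt}\expect{Y_1}\le0.08+0.64\,\expect{Y_1}$, so $\expect{Y_1(1)}\le(e^{0.64}-1)/8<\frac18$. By Markov's inequality, $\prob{Y_1(1)\ge\frac14}<\frac12$ for every $N$.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}
Learnability comes down to two local facts. Imitation between two decided individuals favors the best arm by a factor of at least $p_1/p_2$, and a first adoption is of the best arm with probability at least $\mu/K$. These are the two brackets of \eqref{eq:drift}. The argument relates to earlier work as follows.
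\begin{itemize}
\item The model, the learnability theorem and the bias $p_1:p_2$ are due to Su, Zubeldia and Lynch \cite{SZL18}. They express the bias as a property of an embedded walk (their Lemma 3.2) and create initial wealth by a separate argument (their Lemma 3.3). Equation \eqref{eq:drift} replaces both lemmas, the coupling and the ruin formula. It also explains why their parameter $\delta$ disappears: there is no intermediate threshold to choose.

\item The factor $r^{s_1}$ is de Moivre's martingale for the gambler's ruin. It is a standard tool for fixation in the Moran process, and Keller and U\u{g}urlu \cite{KU} use it to prove the isothermal theorem of \cite{LHN}. Product martingales with different bases for different classes of vertices appear in Monk, Green and Paulin \cite{MGP}. In our problem $r^{s_1}$ alone starts at $1$ and gives nothing. What we add is the factor $\alpha^{s_0}$.

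\item The closest idea to that factor is in Gauy et al.\ \cite{Gauy}. For an unbiased voter model, they account for an undecided vertex through the probability that its first opinion will be a given one. Such probabilities depend on the future of the process. Here a constant lower bound suffices, because we need only a supermartingale.

\item The proof of Theorem \ref{thm:transient} follows the usual martingale and Gronwall method for fluid limits (see \cite{DN}), and its logistic comparison curve comes from \cite{SZL18}. The saving comes from applying scalar inequalities directly to two coordinates of the chain. This avoids the limiting system of differential equations and its Lipschitz estimate.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{CKV}
L.~E. Celis, P.~M. Krafft, and N.~K. Vishnoi.
A distributed learning dynamics in social groups.
In {\em Proc.\ ACM PODC} (2017), 441--450.

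\bibitem{CH}
T.~M. Cover and M.~E. Hellman.
The two-armed-bandit problem with time-invariant finite memory.
{\em IEEE Trans.\ Inform.\ Theory} 16 (1970), 185--195.

\bibitem{DN}
R.~W.~R. Darling and J.~R. Norris.
Differential equation approximations for Markov chains.
{\em Probab.\ Surveys} 5 (2008), 37--79.

\bibitem{EK}
S.~N. Ethier and T.~G. Kurtz.
{\em Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{Gauy}
M.~M. Gauy et al.
Voter model meets rumour spreading: an FPRAS for consensus probabilities on voter models with agnostic nodes.
arXiv:2502.15029 (2025).

\bibitem{KU}
P.~Keller and M.~U\u{g}urlu.
Fixation probability in Moran-like processes on graphs.
arXiv:2403.12598 (2024).

\bibitem{LA}
J.~Lazarsfeld and D.~Alistarh.
Simple opinion dynamics for no-regret learning.
arXiv:2306.08670 (2023).

\bibitem{LYW}
F.~Li, X.~Yuan, L.~Wang, H.~Yang, D.~Yu, W.~Lyu, and X.~Cheng.
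Collaborative learning in general graphs with limited memorization: complexity, learnability, and reliability.
arXiv:2201.12482 (2022).

\bibitem{LHN}
E.~Lieberman, C.~Hauert, and M.~A. Nowak.
Evolutionary dynamics on graphs.
{\em Nature} 433 (2005), 312--316.

\bibitem{MGP}
T.~Monk, P.~Green, and M.~Paulin.
Martingales and fixation probabilities of evolutionary graphs.
{\em Proc.\ R.\ Soc.\ A} 470 (2014), 20130730.

\bibitem{SZL18}
L.~Su, M.~Zubeldia, and N.~Lynch.
Collaboratively learning the best option, using bounded memory.
arXiv:1802.08159 (2018).

\bibitem{SZL19}
L.~Su, M.~Zubeldia, and N.~Lynch.
Collaboratively learning the best option on graphs, using bounded local memory.
{\em Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 3 (2019), Article 11.
Theorem numbers refer to arXiv:1811.03968.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:transient}}
\label{app:transient}
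We use two standard facts.

\begin{fact}[Exponential martingale {\cite[Section 4.3]{EK}}]
\label{fact:mart}
For a finite Markov chain $X$ with generator $Q$ and a function $f>0$, the process
\[
\frac{f(X(t))}{f(X(0))}\exp\pth{-\int_0^t\frac{Qf}{f}(X(\tau))\,d\tau}
\]
is a martingale of mean one. By Doob's inequality, it reaches a level $B>0$ during $[0,T]$ with probability at most $1/B$.
\end{fact}

\begin{fact}[Gronwall's inequality]
\label{fact:gron}
Let $h\ge0$, and let $u$ be Lipschitz on $[t_0,T]$ with $\dot u\le\lambda(|u|+h)$ almost everywhere. Then $u(t)+h\le(u^+(t_0)+h)e^{\lambda(t-t_0)}$ on $[t_0,T]$, where $u^+=\max\{u,0\}$.
\end{fact}
The second fact holds because $e^{-\lambda t}(u^+(t)+h)$ is Lipschitz and has nonpositive derivative almost everywhere.

\paragraph{Drift}
By \eqref{eq:rates}, the drifts of $Y_0$ and $Y_1$ at $y=s/N$ are
\[
F_0(y)=-\lambda y_0\sum_{k=1}^K\pi_kp_k,
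\qquad
F_1(y)=\lambda y_0\pi_1p_1+\lambda y_1\sum_{k=2}^K(p_1-p_k)y_k .
\]
Let $g(y)\triangleq\frac{1-y_0}{K}-y_1$, the amount by which arm $1$ trails the average arm. Then
\begin{equation}
\label{eq:three}
F_0(y)\le-\gamma y_0,
\qquad
-\frac{F_0(y)}{K}-F_1(y)\le\lambda|g(y)|,
\qquad
F_1(y)\ge Ry_1(1-y_1).
\end{equation}
The first inequality uses $\pi_k\ge\mu/K$. In the second, the left side is at most
\[
\lambda y_0p_1\pth{\frac1K\sum_{k=1}^K\pi_k-\pi_1}=\lambda y_0p_1(1-\mu)g(y).
\]
For the third, $\pi_1\ge(1-\mu+\frac{\mu}{K})y_1$, so the two terms of $F_1$ are at least $Ry_1y_0$ and $Ry_1(1-y_0-y_1)$, respectively.

\paragraph{Noise}
For $j\in\{0,1\}$, let $Z_j(t)\triangleq Y_j(0)+\int_0^tF_j(Y(\tau))\,d\tau$. Apply Fact \ref{fact:mart} with $f(s)=e^{\theta s_j}$ and $\theta=\pm\eta/(2\lambda T)$. The count $X_j$ makes jumps of size $\pm1$ at total rate at most $\lambda N$, and $e^x-1\le x+x^2$ for $|x|\le1$. So on $[0,T]$ the martingale is at least
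\[
\exp\pth{\theta N\,(Y_j(t)-Z_j(t))-\theta^2\lambda NT}.
\]
If $|Y_j(t)-Z_j(t)|\ge\eta$, this is at least $e^{N\eta^2/(4\lambda T)}$ for one of the two signs of $\theta$. By a union bound over $j$ and the sign, with probability at least $1-4e^{-N\eta^2/(4\lambda T)}$,
\begin{equation}
\label{eq:good}
|Y_j(t)-Z_j(t)|\le\eta\qquad\text{for all } t\in[0,T]\text{ and } j\in\{0,1\}.
\end{equation}

\paragraph{Comparison}
Fix a path satisfying \eqref{eq:good} and let $h\triangleq(1+\frac1K)\eta\le\frac32\eta$. We use the inequalities of \eqref{eq:three} in turn, with derivatives taken almost everywhere.

First, $\dot Z_0\le-\gamma(Z_0-\eta)$. Hence $Z_0(\bar t_c)-\eta\le(1-\eta)e^{-\gamma\bar t_c}\le c$.

Second, let $u\triangleq\frac{1-Z_0}{K}-Z_1$. Then $u(0)=0$ and $\dot u\le\lambda|g(Y)|\le\lambda(|u|+h)$. Fact \ref{fact:gron} gives $u(\bar t_c)\le he^{\lambda\bar t_c}-h$.

Third, let $z(t)\triangleq1/(1+A_ce^{-R(t-\bar t_c)})$, which solves $\dot z=Rz(1-z)$ with $z(\bar t_c)=\frac{1-c}{K}$. By the previous two steps, $v\triangleq z-Z_1$ satisfies
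\[
v(\bar t_c)=u(\bar t_c)+\frac{Z_0(\bar t_c)-c}{K}\le he^{\lambda\bar t_c}-\eta .
\]
The right side is positive, so it also bounds $v^+(\bar t_c)$. Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$ and $R\le\lambda$, we have $\dot v\le R|z-Y_1|\le\lambda(|v|+\eta)$. Fact \ref{fact:gron}, with $\eta$ in place of $h$, now gives
\[
z(t)-Y_1(t)\le v(t)+\eta\le he^{\lambda t}\le\tfrac32\eta e^{\lambda T}
\qquad\text{for all }t\in[\bar t_c,T].
\]
Finally, $1-z(t)\le A_ce^{-R(t-\bar t_c)}$, and $Y_k\le1-Y_1$ for $k\ne1$. This proves Theorem \ref{thm:transient}. \qed

\end{document}
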